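\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\svm}{\hat\theta_{\mathrm{SVM}}}

\title{A Short Proof of the Risk Bound for Maximum Margin Classification on Sub-Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Gu and Belkin bounded the population risk of the maximum margin classifier on over-parameterized sub-Gaussian mixtures by showing that it equals the minimum norm interpolator and then analyzing the inverse Gram matrix. We give a short proof that needs neither step. The maximum margin direction is the shortest convex combination of the signed samples, so it is no longer than their average. This one comparison bounds the Euclidean norm of its weights, and the risk bound follows. The argument needs weaker assumptions than the original, and in particular no upper bound on the signal strength. It also recovers the matching lower bounds.
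\end{abstract}

\section{Introduction}

An over-parameterized model can fit noisy training data exactly and still predict well. This phenomenon, known as \emph{benign overfitting}, has been analyzed both in linear regression \cite{bllt} and in linear classification \cite{cl,mnsbhs,wt}. A standard test case for classification is a mixture of two sub-Gaussian classes with means $\pm\mu$ and common covariance $\Sigma$. For this model, Cao, Gu and Belkin \cite{cgb} proved a risk bound for the maximum margin classifier that reflects both the spectrum of $\Sigma$ and the direction of $\mu$.

The obstacle to such a bound is that the classifier has no closed form. The proof in \cite{cgb} first shows that every training point is a support vector, so that the classifier equals the minimum norm interpolator. This uses a criterion from \cite{hmx}, a Sherman--Morrison--Woodbury identity from \cite{wt}, and two coordinatewise estimates obtained by polarization. Three further expressions in the inverse Gram matrix are then estimated to bound the risk. Minsker, Ndaoud and Shen \cite{mns} later obtained a bound of the same form under weaker conditions, again by analyzing the interpolator and proving that the two classifiers agree. Every proof of the bound that we know takes this route.

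In this paper we work with the maximum margin classifier directly. Our contributions are the following.
\begin{itemize}
\item We give a short, complete proof of the main theorem of \cite{cgb}. The equivalence with interpolation and all calculations with inverse matrices are replaced by one comparison of two convex combinations (Lemma~\ref{lem:weights}). The only outside tools are the sub-Gaussian tail bound, the scalar Bernstein inequality and a net of the sphere. The original proof uses all three as well.
\item The proof needs less. The three lower bounds on $\tr(\Sigma)$ assumed in \cite{cgb} are replaced by the weaker condition $\tr(\Sigma)\ge Cn\|\Sigma\|_2$, where $n$ is the sample size. The failure probability drops from $1/n$ to $e^{-n}$.
\item The same estimates give both risk lower bounds of \cite{cgb} under the weaker condition.
\end{itemize}

\paragraph{Additional Related Work.}
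The description of margin maximization as a nearest point problem for convex hulls is classical; see Bennett and Bredensteiner \cite{bb}. Tsigler, Chamon, Frei and Bartlett \cite{tcfb} use the analogous description of the interpolator by the affine hull, and observe that $\mu$ only translates that hull. Their results concern the interpolator and ridge regression. Like those of \cite{mns}, they also cover spiked covariances, which we do not treat. For the interpolator, \cite{mns} already shows that $\tr(\Sigma)\ge Cn\|\Sigma\|_2$ is enough over-parameterization, with exponentially small failure probability. The transfer to the maximum margin classifier there also requires $\tr(\Sigma)$ to dominate $\sqrt{n\log n}\,\|\Sigma\|_F$ and $n\sqrt{\log n}\,(\mu^\top\Sigma\mu)^{1/2}$.

The idea that the classifier generalizes because no sample receives too much weight is also known. Chatterji and Long \cite{cl} bound the ratios of the sample losses along gradient descent. Frei, Vardi, Bartlett and Srebro \cite{fvbs} bound the ratios of the dual variables for nearly orthogonal data, using the optimality conditions. These arguments control every weight and allow label noise. We need only the Euclidean norm of the weights, which is much easier to control.

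Hashimoto, Volgushev and Zwiernik \cite{hvz} treat heavier tails and label noise. In the noiseless case they use the equivalence with interpolation for small and intermediate signals, and a separate geometric argument when $\mu$ is longer than a multiple of every noise vector. For anisotropic $\Sigma$ their bound is in general weaker than that of \cite{cgb}.

\section{Problem Setting and Notation}

\paragraph{Notations.}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. We put $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$ and $[n]=\{1,\dots,n\}$.

\paragraph{Sub-Gaussian Mixture Model.}
The model is that of \cite{cgb}. Fix $\mu\in\RR^d$ and a positive definite matrix $\Sigma=V\Lambda V^\top$, with $V$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $y$ be uniform on $\{\pm1\}$. Independently of $y$, let $u\in\RR^d$ have independent entries with mean zero, variance one and sub-Gaussian norm at most $\sigma_u$. The feature vector is
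\[
x=y\mu+q,\qquad q=V\Lambda^{1/2}u .
\]
Given independent copies $(x_i,y_i)$, $i\in[n]$, the maximum margin classifier and the population risk are
\[
\svm=\operatorname*{argmin}\big\{\|\theta\|_2^2:\ y_i\la\theta,x_i\ra\ge1\text{ for all }i\in[n]\big\},
\qquad
R(\theta)=\PP\big(y\la\theta,x\ra<0\big).
\]
As in \cite{cgb}, $\sigma_u$ is regarded as a fixed number. Constants may depend on it and on nothing else. We assume $\mu\ne0$, since for $\mu=0$ the upper bound below reads $R\le1$.

\section{Main Results}

\begin{theorem}\label{thm:main}
There are constants $C,C'>0$ with the following property. If
\begin{equation}\label{eq:assume}
\tr(\Sigma)\ge Cn\|\Sigma\|_2\qquad\text{and}\qquad\|\mu\|_2^2\ge C\|\mu\|_\Sigma ,
\end{equation}
then with probability at least $1-e^{-n}$ the classifier $\svm$ exists and
\[
R(\svm)\le\exp\bigg(\frac{-C'n\|\mu\|_2^4}{n\|\mu\|_\Sigma^2+\|\Sigma\|_F^2+n\|\Sigma\|_2^2}\bigg).
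\]
\end{theorem}

Theorem~3.1 of \cite{cgb} asserts the same bound with probability at least $1-1/n$, assuming the second condition in \eqref{eq:assume} and
\begin{equation}\label{eq:old}
\tr(\Sigma)\ge C\max\big\{n^{3/2}\|\Sigma\|_2,\ n\|\Sigma\|_F,\ n\sqrt{\log n}\,\|\mu\|_\Sigma\big\}.
\end{equation}
Since $n^{3/2}\ge n$ and $e^{-n}\le1/n$, Theorem~\ref{thm:main} contains that result for every $n\ge1$.

\paragraph{Population Risk Lower Bound.}
The lower bounds in \cite[Theorem~3.2]{cgb} also hold without \eqref{eq:old}. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $u$ be standard Gaussian, and assume \eqref{eq:assume} with a sufficiently large constant $C$. With probability at least $1-e^{-n}$ the following hold.
\begin{enumerate}
\item If $n\|\mu\|_\Sigma^2\ge C(\|\Sigma\|_F^2+n\|\Sigma\|_2^2)$, then $R(\svm)\ge\frac17\exp(-36\|\mu\|_2^4/\|\mu\|_\Sigma^2)$.
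\item If $\|\Sigma\|_F^2\ge Cn(\|\mu\|_\Sigma^2+\|\Sigma\|_2^2)$, then $R(\svm)\ge\frac17\exp(-9n\|\mu\|_2^4/\|\Sigma\|_F^2)$.
\end{enumerate}
\end{theorem}

\paragraph{Implications for Specific Examples.}
Substituting $\Sigma=I$ in Theorem~\ref{thm:main} and using $n\le d$ gives the following.

\begin{corollary}[Isotropic mixtures]
If $\Sigma=I$, $d\ge Cn$ and $\|\mu\|_2\ge C$, then with probability at least $1-e^{-n}$,
\[
R(\svm)\le\exp\bigg(-\frac{C'}{2}\cdot\frac{n\|\mu\|_2^4}{n\|\mu\|_2^2+d}\bigg).
\]
\end{corollary}

The corresponding statement in \cite{cgb} requires $d\ge C\max\{n^2,\,n\sqrt{\log n}\,\|\mu\|_2\}$.

\section{Proof of the Main Results}\label{sec:proof}

Throughout the proofs we abbreviate
\[
T=\tr(\Sigma),\qquad m=\|\mu\|_\Sigma,\qquad \rho=\big(\|\Sigma\|_F^2/n+\|\Sigma\|_2^2\big)^{1/2},
\]
so the goal is $R(\svm)\le\exp\big(-C'\|\mu\|_2^4/(m^2+\rho^2)\big)$. Let $N=[y_1q_1,\dots,y_nq_n]\in\RR^{d\times n}$ be the matrix of signed noise vectors.

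\paragraph{Step 1. The Classifier as a Shortest Convex Combination.}
Since $y_ix_i=\mu+y_iq_i$, the convex combination of the signed samples $y_ix_i$ with weight vector $a$ is $\mu+Na$. Let
\[
w=\mu+N\hat a
\]
be the one of least Euclidean norm. The next fact is classical \cite{bb}.

\begin{lemma}\label{lem:hull}
If $w\ne0$, then $\svm$ exists and equals $w/\|w\|_2^2$.
\end{lemma}

\begin{proof}
On $[0,1]$ the function $t\mapsto\|w+t(y_ix_i-w)\|_2^2$ is smallest at $t=0$. Hence $\la w,y_ix_i\ra\ge\|w\|_2^2$ for all $i$, and $w/\|w\|_2^2$ is feasible. For any feasible $\theta$, averaging the constraints with weights $\hat a$ gives $\la\theta,w\ra\ge1$. By Cauchy--Schwarz, $\|\theta\|_2\ge1/\|w\|_2$, with equality only for $\theta=w/\|w\|_2^2$.
\end{proof}

\paragraph{Step 2. Comparison with the Sample Average.}
We use the following routine bounds on the noise matrix. They do not involve the classifier, and Appendix~\ref{app:noise} derives them from Bernstein's inequality.

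\begin{lemma}\label{lem:noise}
There is a constant $K\ge2$ such that, if $T\ge4K^2n\|\Sigma\|_2$, then with probability at least $1-e^{-n}$ every $a\in\RR^n$ satisfies
\begin{gather}
\tfrac12T\|a\|_2^2\le\|Na\|_2^2\le\tfrac32T\|a\|_2^2,\label{eq:iso}\\
|\la\mu,Na\ra|\le Km\sqrt n\,\|a\|_2,\label{eq:mu}\\
\|Na\|_\Sigma\le K\rho\sqrt n\,\|a\|_2.\label{eq:sig}
\end{gather}
\end{lemma}

By \eqref{eq:mu} and \eqref{eq:sig}, the effect of the noise on $w$ is controlled by the single number
\[
r=\sqrt n\,\|\hat a\|_2 .
\]
The weights sum to one, so $r\ge1$, with equality for uniform weights. The key step is an upper bound on $r$.

\begin{lemma}\label{lem:weights}
If \eqref{eq:iso} and \eqref{eq:mu} hold for all $a$, then $r\le3+8Knm/T$.
\end{lemma}

\begin{proof}
Let $\bar a=(1/n,\dots,1/n)^\top$. By the choice of $\hat a$ we have $\|\mu+N\hat a\|_2^2\le\|\mu+N\bar a\|_2^2$. Expanding both sides and canceling $\|\mu\|_2^2$ gives
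\[
\|N\hat a\|_2^2\le\|N\bar a\|_2^2+2\la\mu,N\bar a\ra-2\la\mu,N\hat a\ra .
\]
By \eqref{eq:iso}, \eqref{eq:mu} and $r\ge1$,
\[
\frac{T}{2n}\,r^2\le\frac{3T}{2n}+2Km+2Kmr\le\Big(\frac{3T}{2n}+4Km\Big)r .
\]
Divide by $Tr/(2n)$.
\end{proof}

\paragraph{Step 3. From the Weights to the Population Risk.}
Under the original assumption \eqref{eq:old}, with $n\ge2$ and $C$ large, Lemma~\ref{lem:weights} simply says that $r\le4$. Under \eqref{eq:assume} the term $nm/T$ may be large, but the signal absorbs its contribution.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C\ge512K^4$ and work on the event of Lemma~\ref{lem:noise}. Since $m^2\le\|\Sigma\|_2\|\mu\|_2^2$ and $\|\Sigma\|_F^2\le\|\Sigma\|_2T$, assumption \eqref{eq:assume} gives
\[
m\le\frac{\|\mu\|_2^2}{C},\qquad
\frac{nm^2}{T}\le\frac{\|\mu\|_2^2}{C},\qquad
\frac{n\rho}{T}\le\Big(\frac1C+\frac1{C^2}\Big)^{1/2}\le\frac1{16K^2}.
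\]
Inserting Lemma~\ref{lem:weights} into \eqref{eq:mu} and \eqref{eq:sig}, we obtain
\begin{align}
|\la\mu,N\hat a\ra|&\le Kmr\le3Km+8K^2\,\frac{nm^2}{T}\le\frac12\|\mu\|_2^2,\label{eq:num}\\
\|N\hat a\|_\Sigma&\le K\rho r\le3K\rho+8K^2\,\frac{n\rho}{T}\,m\le3K\rho+\frac m2.\label{eq:den}
\end{align}
Hence $\la w,\mu\ra\ge\|\mu\|_2^2/2>0$ and $\|w\|_\Sigma\le3K(m+\rho)$. In particular $w\ne0$, so $R(\svm)=R(w)$ by Lemma~\ref{lem:hull}.

Now fix the training data and the label $y$ of a test point. Then $-y\la w,q\ra$ is a linear combination of the entries of $u$ whose coefficient vector has length $\|w\|_\Sigma$. The sub-Gaussian tail bound, stated as (F1) in Appendix~\ref{app:noise}, gives
\[
R(w)=\PP\big(-y\la w,q\ra>\la w,\mu\ra\big)
\le\exp\bigg(-\frac{c\,\la w,\mu\ra^2}{\|w\|_\Sigma^2}\bigg)
\le\exp\bigg(-\frac{c}{72K^2}\cdot\frac{\|\mu\|_2^4}{m^2+\rho^2}\bigg).
\]
This is the theorem, with $C'=c/(72K^2)$.
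\end{proof}

\begin{remark}
The equivalence with interpolation can fail under \eqref{eq:assume}. Take Gaussian noise, $n\ge2$ and $\mu=t\mu_0$ with $\mu_0\ne0$. Almost surely a unique index $i$ minimizes $\la\mu_0,y_iq_i\ra$. For $j\ne i$,
\[
\la y_ix_i,\,y_jx_j-y_ix_i\ra=t\la\mu_0,\,y_jq_j-y_iq_i\ra+\la y_iq_i,\,y_jq_j-y_iq_i\ra
\]
is positive once $t$ is large. Then $w=y_ix_i$, and only one training point is a support vector.
\end{remark}

\section{Conclusion and Future Work}

The risk bound of \cite{cgb} follows from standard concentration and the fact that the shortest convex combination of the signed samples is no longer than their average. There is no need to know which samples are support vectors, and this is why the assumptions can be weakened. The argument relies on all signed samples having the same mean, so that $\|\mu\|_2^2$ cancels in Lemma~\ref{lem:weights}. It would be interesting to find an equally short argument for label flipping noise, where this cancellation is lost, or for spiked covariances.

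\appendix

\section{Completing the Proof of Theorem~\ref{thm:main}}\label{app:noise}

It remains to prove Lemma~\ref{lem:noise}. We use the usual net argument, as do \cite{bllt,cgb}.

Call $g=\sum_kb_kX_k$ a \emph{normalized sum} if the $b_k$ are fixed numbers with $\sum_kb_k^2=1$, and the $X_k$ are independent with mean zero, variance one and $\|X_k\|_{\psi_2}\le\sigma_u$. We need three textbook facts, in which $c>0$ depends only on $\sigma_u$.

\begin{itemize}
\item[(F1)] \emph{Tail bound.} A normalized sum satisfies $\PP(g\ge t)\le e^{-ct^2}$ for $t\ge0$. Indeed, $\EE e^{sg}\le e^{s^2/(4c)}$ by independence and \cite[Lemma~5.5]{v}, and Markov's inequality applies with $s=2ct$.
\item[(F2)] \emph{Bernstein's inequality} \cite[Proposition~5.16, with Lemmas~5.9 and~5.14 and Remark~5.18]{v}. For independent normalized sums $g_j$, a nonzero vector $\beta$ and $t\ge0$,
\[
\PP\Big(\Big|\sum_j\beta_j(g_j^2-1)\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|\beta\|_2^2},\frac{t}{\|\beta\|_\infty}\Big\}\Big).
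\]
\item[(F3)] \emph{Nets} \cite[Lemmas~5.2 and~5.4]{v}. There is a set $\mathcal A$ of at most $9^n$ unit vectors in $\RR^n$ such that $\|M\|_2\le2\max_{a\in\mathcal A}|a^\top Ma|$ for every symmetric $n\times n$ matrix $M$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $K^2=\max\{4,80/c\}$ and take $t=\|\beta\|_1/8+K^2n\|\beta\|_\infty/2$ in (F2). Since $\|\beta\|_2^2\le\|\beta\|_1\|\beta\|_\infty\le8t\|\beta\|_\infty$, the minimum in (F2) is at least $t/(8\|\beta\|_\infty)\ge K^2n/16$. Thus
\begin{equation}\label{eq:bern}
\Big|\sum_j\beta_j(g_j^2-1)\Big|\le\frac{\|\beta\|_1}{8}+\frac{K^2n\|\beta\|_\infty}{2}
\qquad\text{with probability at least }1-2e^{-5n}.
\end{equation}

Condition on the labels. For a fixed unit vector $a\in\RR^n$ we have $Na=V\Lambda^{1/2}g$, where the coordinates $g_j=\sum_ia_iy_iu_{ij}$, $j\in[d]$, are independent normalized sums. Hence
\[
\|Na\|_2^2=\sum_j\lambda_jg_j^2,\qquad\|Na\|_\Sigma^2=\sum_j\lambda_j^2g_j^2 .
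\]
For each $a\in\mathcal A$, apply \eqref{eq:bern} with $\beta_j=\lambda_j$ and with $\beta_j=\lambda_j^2$. By (F3), outside an event of probability at most $4\cdot9^ne^{-5n}$,
\begin{align}
\big\|N^\top N-TI\big\|_2&\le T/4+K^2n\|\Sigma\|_2,\label{eq:gram1}\\
\big\|N^\top\Sigma N-\|\Sigma\|_F^2I\big\|_2&\le\|\Sigma\|_F^2/4+K^2n\|\Sigma\|_2^2.\label{eq:gram2}
\end{align}
The right side of \eqref{eq:gram1} is at most $T/2$, which gives \eqref{eq:iso}. From \eqref{eq:gram2} we get $\|N^\top\Sigma N\|_2\le K^2n\rho^2$, which is \eqref{eq:sig}.

The variables $\la\mu,q_i\ra/m$, $i\in[n]$, are also independent normalized sums. By \eqref{eq:bern} with all $\beta_i=1$, outside an event of probability at most $2e^{-5n}$,
\[
\|N^\top\mu\|_2^2=\sum_i\la\mu,q_i\ra^2\le\big(9/8+K^2/2\big)nm^2\le K^2nm^2 .
\]
This gives \eqref{eq:mu} by Cauchy--Schwarz. The total failure probability is at most $(4\cdot9^n+2)e^{-5n}\le38^ne^{-5n}\le e^{-n}$.
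\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take $C\ge512K^4$ and work on the event constructed in Appendix~\ref{app:noise}, on which \eqref{eq:num}, \eqref{eq:den} and \eqref{eq:gram2} hold. Put $s=\la w,\mu\ra/\|w\|_\Sigma$. By \eqref{eq:num}, $0<s\le3\|\mu\|_2^2/(2\|w\|_\Sigma)$. Since the noise is Gaussian,
\[
R(\svm)=\int_s^\infty\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt\ge\frac{e^{-(s+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-s^2-1}}{\sqrt{2\pi}}\ge\frac17e^{-s^2}.
\]
It remains to bound $\|w\|_\Sigma$ from below.

\medskip\noindent\textbf{Case 1.}
Here $m^2\ge C\rho^2$, so $3K\rho\le m/4$. By \eqref{eq:den}, $\|w\|_\Sigma\ge m-\|N\hat a\|_\Sigma\ge m/4$. Hence $s\le6\|\mu\|_2^2/m$.

\medskip\noindent\textbf{Case 2.}
Here the right side of \eqref{eq:gram2} is at most $\|\Sigma\|_F^2/2$. Since $\|\hat a\|_2^2\ge1/n$, this gives $\|N\hat a\|_\Sigma\ge\|\Sigma\|_F/\sqrt{2n}$. Also $m\le\|\Sigma\|_F/\sqrt{Cn}$, so $\|w\|_\Sigma\ge\|N\hat a\|_\Sigma-m\ge\|\Sigma\|_F/(2\sqrt n)$. Hence $s\le3\sqrt n\,\|\mu\|_2^2/\|\Sigma\|_F$.
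\end{proof}

\end{document}
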